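# Minimax estimation and model averaging for covariance matrices with an arbitrary linear structure

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine, within a universal constant factor, the minimax risk of estimating a Gaussian covariance matrix that has eigenvalues at most one and lies in a given linear space containing the identity. The result holds for every such space, every quadratic loss and every sample size, including a single observation. The risk is given by a semidefinite programme, and a ridge estimator attains its order. Least squares is asymptotically minimax, with the exact constant and uniformly over quadratic losses, if and only if the leverage of the space is negligible relative to the sample size. We then average candidate models that need not commute. A Mallows-type rule is asymptotically optimal when their joint leverage is negligible, the covariance matrix is well conditioned and the candidates are not too numerous. An example shows that, with one observation, a relative excess risk proportional to the leverage can be unavoidable.

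**Keywords:** *Covariance regression, leverage, Mallows criterion, minimax risk, network structure.*

**JEL codes:** *C13, C52.*

## 1. INTRODUCTION

Many models for a covariance matrix are linear. Anderson (1973) studied unknown combinations of known matrices. Zou et al. (2017) took these matrices to be similarity measures, and Lan et al. (2018) took them to be powers of the adjacency matrix of a network. Banded, Toeplitz and variance component models are also linear, as are models with prescribed zeros (Chaudhuri et al., 2007). In network applications, the response vector is often observed only once.

Zhu et al. (2021) averaged least squares fits of network polynomial models, with weights chosen by a version of the Mallows criterion of Hansen (2007). They showed that their estimator is asymptotically as good as the best weighted average. Their method needs a common eigenbasis, and they left open the case of candidates that have none. Their result also raises a more basic question, because it compares only a few linear functions of the sample covariance matrix. How well can *any* estimator recover a linear covariance structure, and is a linear estimator good enough?

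Minimax rates have mostly been found one structure at a time. Examples are Cai et al. (2010) for bandable matrices, Cai et al. (2013) for Toeplitz matrices, and Ma and Wu (2015) for unrestricted matrices. The general theory of linear estimators concerns signals in additive Gaussian noise. Donoho et al. (1990) proved optimality within a constant factor over orthosymmetric, quadratically convex sets, a class to which sets of structured covariance matrices do not generally belong. The closest work is that of Juditsky and Nemirovski (2018). They designed linear estimators by semidefinite programming for sets defined by matrix inequalities, including covariance estimators, and proved optimality under additive Gaussian noise up to a logarithmic factor.

In this paper, we answer the basic question for Gaussian data, for every linear structure that contains the identity, under a bound on the largest eigenvalue. For each quadratic loss and each sample size $n$, the minimax risk lies between $1/404$ and $2$ times the value of an explicit semidefinite programme. The upper bound is achieved by a linear estimator. We also identify when least squares is asymptotically minimax with the exact constant, uniformly over these losses. The condition is $\ell/n\to0$, where $\ell$ is a matrix version of the maximal leverage in regression.

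The same quantity governs model averaging. Oracle inequalities with leading constant one are known for regression with independent errors (Bellec, 2018; Peng, 2026), and Lescornel et al. (2014) selected covariance models from replicated data. For Gaussian data with a bounded condition number and small $\ell/n$, we obtain the leading constant $1+O(\ell/n)$ without commutativity or replication. For $n=1$, we show that this order cannot in general be improved by any estimator.

The main difficulty is the minimax lower bound. It requires a prior that respects the eigenvalue constraint and is diffuse in all directions at once. We build it with the method that Akbas and Sra (2026) introduced to prove the Matrix Spencer conjecture, in the form given by Bansal and Kook (2026). The barrier function, the curvature computation and the use of a matrix-weighted Poincaré inequality (Cordero-Erausquin, 2019) to bound an expected resolvent come from those papers. We extend that bound to the tensor square of the resolvent, which controls the whole Fisher information matrix.

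Section 2 introduces the model and the estimators. Section 3 gives the minimax results, and Section 4 treats model averaging. Examples follow in Section 5, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. MODEL SET-UP AND ESTIMATION

### 2.1. Linear covariance structures

Let $Y_1,\dots,Y_n\in\mathbf R^p$, $n\ge1$, be independent $N(0,\Sigma)$ vectors. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the semidefinite order.

A *structure* is a linear space $\mathcal S$ of symmetric $p\times p$ matrices. Fix a basis $B_1,\dots,B_k$ with $\operatorname{tr}(B_iB_j)=\delta_{ij}$, and identify $\beta\in\mathbf R^k$ with $\Sigma_\beta=\sum_i\beta_iB_i$. The least squares estimator $\widehat\beta$ has entries $\widehat\beta_i=n^{-1}\sum_tY_t^TB_iY_t$. Its mean is $\mu=(\operatorname{tr}B_i\Sigma)_i$, and its covariance matrix is $\Omega(\Sigma)/n$, where

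$$\Omega(\Sigma)_{ij}=2\operatorname{tr}(B_i\Sigma B_j\Sigma),\qquad 2\lambda_{\min}(\Sigma)^2I_k\preceq\Omega(\Sigma)\preceq2\|\Sigma\|^2I_k.\tag{2.1}$$

For symmetric $T\in\mathbf R^{k\times k}$ and $W\in\mathbf R^{p\times p}$, define

$$\Lambda(T)=\sum_{i,j}T_{ij}B_iB_j,\qquad \Gamma(W)_{ij}=\operatorname{tr}(B_iWB_j).$$

These two maps are adjoint and preserve the semidefinite order, and $\beta^T\Gamma(W)\beta=\operatorname{tr}(W\Sigma_\beta^2)$. The *leverage* of $\mathcal S$ is

$$\ell=\Big\|\sum_{i=1}^kB_i^2\Big\|.$$

It does not depend on the choice of orthonormal basis.

### 2.2. Quadratic losses and ridge estimation

Each $k\times k$ matrix $H\succeq0$ defines a loss $(\widetilde\beta-\beta)^TH(\widetilde\beta-\beta)$. The choice $H=I_k$ gives the squared Frobenius loss. Other choices give the squared error of the coefficients in any basis, or of the variances of any list of portfolios. Define

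$$\rho_n(H)=\max\{\operatorname{tr}(HT)/n:\ 0\preceq T\preceq I_k,\ \Lambda(T)\preceq nI_p\}.\tag{2.2}$$

The dual programme is

$$\rho_n(H)=\min\{\operatorname{tr}W+\operatorname{tr}Z/n:\ W\succeq0,\ Z\succeq0,\ \Gamma(W)+Z\succeq H\}.\tag{2.3}$$

Both programmes are strictly feasible, so their values are equal and attained. For a solution $(W,Z)$ of (2.3), set

$$\widehat\beta_H=\{Z+\Gamma(W)\}^{+}Z\widehat\beta,\tag{2.4}$$

where $+$ denotes the Moore–Penrose inverse. This is a ridge estimator: it minimizes $(\widehat\beta-\beta)^TZ(\widehat\beta-\beta)+\operatorname{tr}(W\Sigma_\beta^2)$. Neither $W$ nor $Z$ depends on the data.

### 2.3. Model averaging and weight choice

Let $\mathcal S_1,\dots,\mathcal S_M$ be arbitrary candidate structures, and let $\mathcal S$ be their joint span. Let $P_m$ be the orthogonal projection of $\mathbf R^k$ onto $\mathcal S_m$. For $w$ in the unit simplex, put

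$$P_w=\sum_mw_mP_m,\qquad \widehat\Sigma(w)=\Sigma_{P_w\widehat\beta},\qquad L(w)=\|\widehat\Sigma(w)-\Sigma\|_F^2,\qquad R(w)=EL(w).$$

Here $\Sigma$ need not belong to $\mathcal S$. Given a symmetric pilot matrix $\widetilde\Sigma$, consider the criterion

$$C(w;\widetilde\Sigma)=|\widehat\beta-P_w\widehat\beta|^2+\frac2n\operatorname{tr}\{P_w\Omega(\widetilde\Sigma)\}.$$

Let $\mathcal W$ be any nonempty closed convex subset of the simplex. It may depend on the data, so it can impose a lower bound on the eigenvalues of $\widehat\Sigma(w)$. We use the average as its own pilot, choosing $\widehat w$ so that

$$\widehat w\in\arg\min_{w\in\mathcal W}C\{w;\widehat\Sigma(\widehat w)\}.\tag{2.5}$$

Such a point exists by Kakutani's fixed-point theorem.

## 3. MINIMAX OPTIMALITY

This section needs one condition on the structure.

**CONDITION (C.1)** *The space $\mathcal S$ contains $I_p$.*

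Let $\Theta=\{\beta:0\preceq\Sigma_\beta\preceq I_p\}$. The minimax risk is

$$\mathcal R_n(H)=\inf_{\widetilde\beta}\sup_{\beta\in\Theta}E_\beta(\widetilde\beta-\beta)^TH(\widetilde\beta-\beta),$$

where the infimum is over all estimators.

### 3.1. The order of the minimax risk

**THEOREM 3.1** *Under Condition (C.1), for all $n\ge1$ and $H\succeq0$,*

$$\frac{\rho_n(H)}{404}\le\mathcal R_n(H)\le2\rho_n(H).$$

*The estimator (2.4) has risk at most $2\|\Sigma\|^2\rho_n(H)$ at every covariance matrix $\Sigma\in\mathcal S$.*

Thus, nonlinear estimators can improve the maximum risk by at most a universal factor, whatever the structure, the loss and the dimension. The proof is in Appendices A.1 and A.2.

**REMARK 3.1** *The lower bound uses only matrices with eigenvalues in $[1/3,1]$. The upper bound uses normality only through (2.1). It therefore holds, with $\max(1,v)$ in place of $2$, for any centred distribution with $\operatorname{var}(Y^TBY)\le v\|\Sigma\|^2\|B\|_F^2$ for all $B\in\mathcal S$. Projecting (2.4) onto $\Theta$ in the seminorm given by $H$ makes the estimate positive-semidefinite and does not increase the loss on $\Theta$.*

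**REMARK 3.2** *If $\mathcal S$ contains a known positive-definite matrix $\Sigma_0$, the theorem applied to $\Sigma_0^{-1/2}\mathcal S\Sigma_0^{-1/2}$ covers the parameter set $\{\Sigma\in\mathcal S:0\preceq\Sigma\preceq\Sigma_0\}$.*

For the Frobenius loss, the answer has a geometric form. Let $\operatorname{sr}(\mathcal S')$ be the largest stable rank $\|B\|_F^2/\|B\|^2$ of a nonzero matrix in $\mathcal S'$, with $\operatorname{sr}(\{0\})=0$. Minimizing over subspaces, define

$$\tau_n=\min_{\mathcal S'\subseteq\mathcal S}\Big\{\frac{\dim\mathcal S-\dim\mathcal S'}{n}+\operatorname{sr}(\mathcal S')\Big\}.$$

**COROLLARY 3.1** *Under Condition (C.1), $\tau_n/2\le\rho_n(I_k)\le45\tau_n$. Hence the minimax Frobenius risk is of order $\tau_n$.*

Each parameter costs $1/n$, except that a subspace of any dimension can be left unestimated at the cost of its stable rank. The proof is in Appendix A.3.

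### 3.2. Exact efficiency of least squares

By (2.1), the maximum risk of $\widehat\beta$ over $\Theta$ is $2\operatorname{tr}H/n$, attained at $\Sigma=I_p$. Its worst efficiency over quadratic losses is

$$e_n(\mathcal S)=\inf_{H\succeq0,\ H\ne0}\frac{\mathcal R_n(H)}{2\operatorname{tr}H/n}.$$

**THEOREM 3.2** *Under Condition (C.1), with $\lambda=\ell/n$,*

$$\max\Big\{1-106\lambda^{1/9},\ \frac1{808\max(1,\lambda)}\Big\}\le e_n(\mathcal S)\le\frac1{1+2\lambda}.$$

*Along any sequence of such structures and sample sizes, $e_n(\mathcal S)\to1$ if and only if $\ell/n\to0$. Also, $e_n(\mathcal S)$ stays away from zero if and only if $\ell/n$ is bounded.*

The sample size need not grow, since $\ell$ can tend to zero as $p$ increases. The proof is in Appendix A.2.

## 4. ASYMPTOTIC OPTIMALITY OF MODEL AVERAGING

### 4.1. Averaging with vanishing leverage

Let $\Sigma$ be any positive-definite matrix, with condition number $\kappa$. Let $\ell$ be the leverage of the joint span of the candidates, and let $\xi$ be the minimum of $R(w)$ over the simplex. Limits are taken along any sequence of problems.

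**CONDITION (C.2)** $\kappa^2\ell/n\to0$.

**CONDITION (C.3)** $\kappa^2\|\Sigma\|^2M^2/(n\xi)\to0$.

**REMARK 4.1** *Condition (C.2) plays the role of the hat-matrix conditions in Zhu et al. (2021). Condition (C.3) limits the number of candidates. It does not involve the risks of the poor candidates.*

**THEOREM 4.1** *If $\kappa^2\ell/n\le1/40$, there is a random variable $\eta\ge0$ with $E\eta\le2700\kappa^2\|\Sigma\|^2M^2/n$ such that every solution of (2.5) satisfies*

$$L(\widehat w)\le\Big(1+\frac{40\kappa^2\ell}{n}\Big)\min_{w\in\mathcal W}L(w)+\eta.\tag{4.1}$$

*Under Conditions (C.2) and (C.3), $L(\widehat w)/\min_{w\in\mathcal W}L(w)\to1$ in probability.*

Under these conditions, Theorem 4.1 removes the need for a common eigenbasis. The proof is in Appendix A.4. It also shows that the fixed point need not be found exactly. Start from any $w_0$, and minimize the criterion $t$ times, each time using the previous average as the pilot. The result satisfies (4.1) with the extra term $2^{-t}L(w_0)$.

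### 4.2. Averaging without vanishing leverage

Let $n=1$ and $p=Nd$, where $d\ge400$ is even. Take two candidates: $\mathcal S_1$ consists of the multiples of $I_p$, and $\mathcal S_2$ consists of the matrices $\operatorname{diag}(a_1I_d,\dots,a_NI_d)$. Their joint leverage is $\ell=1/d$.

**THEOREM 4.2** *For these candidates and any estimator $\widetilde\Sigma$, there is a matrix $\Sigma$ with eigenvalues in $[0.9,1.1]$ such that*

$$E\|\widetilde\Sigma-\Sigma\|_F^2\ge\Big(1+\frac{\ell}{2000}\Big)\xi+\frac{\ell p}{200000}-4.$$

Fix $d$ and let $N\to\infty$. By Theorems 4.1 and 4.2, the best leading constant in a risk oracle inequality with remainder $o(p)$, uniform over these $\Sigma$, lies between $1+\ell/2000$ and $1+60\ell$. The lower bound covers all estimators, whether or not they are weighted averages. The proof is in Appendix A.5.

**REMARK 4.2** *After a rotation, $\mathcal S_2$ is the space of all polynomials in the normalized adjacency matrix of $d$ disjoint paths with $N\ge2$ nodes each. The obstruction therefore arises even for network polynomial candidates, once the true covariance matrix is allowed to be non-polynomial.*

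## 5. EXAMPLES

**Network polynomials.** Suppose that $\mathcal S$ is spanned by linearly independent powers of an adjacency matrix, including $I_p$. Let $\mathbf X$ be the design matrix formed from the same powers of its eigenvalues. Then $\ell$ is the largest diagonal entry of $\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T$. Hence $\ell\le1$, and least squares is rate-optimal for every network. The minimax squared error for the polynomial coefficients is of order $\operatorname{tr}\{(\mathbf X^T\mathbf X)^{-1}\}/n$. It is asymptotic to twice this quantity when $\ell/n\to0$.

**Several networks.** Suppose that $\mathcal S$ has a basis $G_1=I_p,G_2,\dots,G_k$ with $\|G_i\|\le1$ and $(\operatorname{tr}G_iG_j/p)_{ij}\succeq cI_k$. The basis may mix powers of different normalized adjacency matrices with Toeplitz matrices. Then $\Lambda(I_k)\preceq(cp)^{-1}\sum_iG_i^2$, so $\ell\le k/(cp)$. For fixed $c$ and bounded $\kappa$, the leverage conditions of Theorems 3.2 and 4.1 hold when $k=o(np)$.

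**Banded plus Toeplitz matrices.** Combine arbitrary matrices of bandwidth $b$ with Toeplitz matrices having lags at most $p/2$. The band contributes at most $b+1$ to the leverage, and each further lag contributes at most $4/p$. Thus $\ell\le b+3$, and Condition (C.2) holds when $\kappa^2(b+1)=o(n)$.

**A free covariance on each edge.** Let $\mathcal S$ allow a common variance and an arbitrary covariance on each edge of a graph with $p\ge2$ nodes. Let $m_n$ be the largest number of edges in a subgraph with all degrees at most $n$. Then

$$(1+m_n)/n\le\rho_n(I_k)\le5(1+m_n)/n.$$

To see this, use the basis $I_p/\sqrt p$ and $(e_ue_v^T+e_ve_u^T)/\sqrt2$, with $uv$ ranging over the edges. Let $T$ be the coordinate projection onto the intercept and a largest such subgraph. Then $\Lambda(T)\preceq(1/p+n/2)I_p\preceq nI_p$, which gives the lower bound. At most $2m_n/n$ nodes have degree $n$ in the subgraph, and every omitted edge meets one of them. In (2.3), take $Z=T$ and let $W$ be twice the coordinate projection onto these nodes. This gives the upper bound.

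In particular, with one observation the minimax Frobenius risk is of the order of one plus the *matching number* of the graph. For a star it is bounded, while least squares has maximum risk $2p$.

## 6. CONCLUDING REMARKS

For Gaussian data and bounded eigenvalues, one semidefinite programme describes the difficulty of every linear covariance structure containing the identity, under every quadratic loss. The leverage determines when least squares is efficient, and it controls the cost of choosing averaging weights from a single observation.

We do not claim that the numerical constants, the exponent $1/9$ or the factor $M^2$ are sharp. Theorem 4.2 shows that some leverage condition is needed in general, but it does not classify individual candidate families. Theorem 4.1 uses normality to express the Mallows penalty through $\Sigma$, and other distributions may require a different penalty.

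## APPENDIX: PROOFS

### A.1. A diffuse prior on the operator norm ball

The first lemma is a case of Lemma 2.3 of Akbas and Sra (2026), which adapts an inequality of Cordero-Erausquin (2019) to convex domains. We include the argument for completeness.

**LEMMA A.1** *Let $\mathcal O\subset\mathbf R^r$ be bounded, open and convex. Let $V$ be smooth on $\mathcal O$, with $\nabla^2V\succ0$ and $V\to\infty$ at the boundary. Let $g$ be a bounded smooth function on $\mathcal O$ with positive-definite matrix values, and put $\Psi_{ij}=-g\,\partial_i(g^{-1}\partial_jg)$. Suppose that, for some $c>0$,*

$$\sum_{i,j}z_i^T\Psi_{ij}z_j\ge c\sum_iz_i^Tgz_i$$

*at every point and for all vectors $z_1,\dots,z_r$. Then every vector-valued polynomial $f$ satisfies*

$$\int f^Tgf-\Big(\int gf\Big)^T\Big(\int g\Big)^{-1}\Big(\int gf\Big)\le\frac1c\int\sum_i(\partial_if)^Tg\,\partial_if.$$

*Proof.* In this proof, subscripts on $u$, $f$ and $V$ denote partial derivatives. Work on $U=\{V<v\}$ with $v>\min V$. This set has a smooth boundary and compact closure in $\mathcal O$. Write

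$$\|u\|_g^2=\int_Uu^Tgu,\qquad \mathcal Lu=\sum_ig^{-1}\partial_i(gu_i),\qquad \bar f=\Big(\int_Ug\Big)^{-1}\int_Ugf.$$

By the Lax–Milgram theorem and elliptic regularity, there is a smooth $u$ on $\overline U$ with $\mathcal Lu=f-\bar f$ and the Neumann condition $\sum_jV_ju_j=0$ on $\partial U$. Since $\partial_i\mathcal Lu=\mathcal Lu_i-\sum_jg^{-1}\Psi_{ij}u_j$, two integrations by parts give

$$\|\mathcal Lu\|_g^2=\sum_{i,j}\int_Uu_i^T\Psi_{ij}u_j+\sum_{i,j}\|u_{ij}\|_g^2-\int_{\partial U}|\nabla V|^{-1}\sum_{i,j}V_ju_i^Tgu_{ij}.$$

The function $\sum_jV_ju_j$ vanishes on $\partial U$, so its $i$th derivative there is $V_i\zeta$ for some vector $\zeta$. Multiply by $u_i^Tg$, sum over $i$ and use the Neumann condition. This gives $-\sum V_ju_i^Tgu_{ij}=\sum V_{ij}u_i^Tgu_j\ge0$.

It follows that $\|f-\bar f\|_g^2\ge c\sum_i\|u_i\|_g^2$. Also, $\|f-\bar f\|_g^2=-\sum_i\int_Uf_i^Tgu_i$. The Cauchy–Schwarz inequality now yields $\|f-\bar f\|_g^2\le c^{-1}\sum_i\|f_i\|_g^2$. Let $v\to\infty$. $\square$

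**LEMMA A.2** *Let $A_1,\dots,A_r$ be linearly independent symmetric matrices with $\sum_iA_i^2\preceq\nu I_p$, where $\nu\le1/36$. Put $X(x)=\sum_ix_iA_i$ and $\mathcal O=\{x:\|X(x)\|<1\}$. There is a $C^2$ probability density on $\mathbf R^r$, positive exactly on $\mathcal O$, whose Fisher information matrix $J$ satisfies*

$$h^TJh\le|h|^2+50\sqrt\nu\,\|X(h)\|_F^2\qquad\text{for all }h\in\mathbf R^r.$$

*Proof.* Put $\theta=7\sqrt\nu$ and $\alpha=2+2/\theta$. For $0<t\le1$, let $\pi_t$ be the density proportional to $e^{-V_t}$ on $\mathcal O$ and zero elsewhere, where, with $X=X(x)$,

$$V_t(x)=\frac{|x|^2}{2t}+\theta\operatorname{tr}X^2+\alpha\{-\log\det(I-X^2)-\operatorname{tr}X^2\}.$$

This density is even. It is $C^2$ on $\mathbf R^r$ because $\alpha>2$. We show that $\pi_1$ has the required property. Write

$$G=(I-X)^{-1},\quad G'=(I+X)^{-1},\quad F_i=G^{1/2}A_iG^{1/2},\quad \Delta_i=F_i-A_i.$$

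*Step 1: the Hessian.* With $B=X(h)$,

$$h^T\nabla^2V_t\,h=\frac{|h|^2}{t}+2\theta\|B\|_F^2+\alpha\{\operatorname{tr}(GBGB)+\operatorname{tr}(G'BG'B)-2\|B\|_F^2\}.\tag{A.1}$$

Work in an eigenbasis of $X$, and put $u=(G_{aa}G_{bb})^{1/2}$. Since $GG'\succeq I$, the coefficient of $B_{ab}^2$ inside the braces is at least $u^2+u^{-2}-2\ge(u-1)^2$. Also, $(\Delta_i)_{ab}=(u-1)(A_i)_{ab}$. Therefore

$$\nabla^2V_t\succeq I_r+2\theta(\operatorname{tr}A_iA_j)_{ij}+\alpha(\operatorname{tr}\Delta_i\Delta_j)_{ij}.\tag{A.2}$$

Lemma A.1 with the scalar weight $\pi_t$ and $c=1$ gives $\operatorname{cov}(x)\preceq I_r$. Hence, under $\pi_t$,

$$EX=0,\qquad EX^2\preceq\nu I.\tag{A.3}$$

*Step 2: curvature of a tensor weight.* Let $Q=G\otimes G$ and $g=\pi_tQ$. This weight is bounded, because $\det(I-X)G$ is a polynomial in $x$ and $\alpha>2$. From $\partial_jG=GA_jG$, we obtain

$$g^{-1}\partial_jg=-(\partial_jV_t)I+A_jG\otimes I+I\otimes A_jG.$$

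With $v_i=Q^{1/2}z_i\in\mathbf R^p\otimes\mathbf R^p$, it follows that

$$\frac1{\pi_t}\sum_{i,j}z_i^T\Psi_{ij}z_j=\sum_{i,j}(\partial_{ij}V_t)v_i^Tv_j-\sum_{i,j}v_i^T(F_jF_i\otimes I+I\otimes F_jF_i)v_j.\tag{A.4}$$

For a family $C=(C_i)$ of symmetric matrices, define the array $\tau^C_{abce}=\sum_j(C_j)_{ab}(v_j)_{ce}$. Its squared Euclidean norm is $|C|_v^2=\sum_{i,j}\operatorname{tr}(C_iC_j)v_i^Tv_j$. For two such families,

$$\sum_{i,j}v_i^T(C_jD_i\otimes I)v_j=\sum_{a,b,c,e}\tau^C_{abce}\tau^D_{bcae}\le|C|_v|D|_v.$$

When both families equal $A$, we use instead

$$\sum_{i,j}v_i^T(A_jA_i\otimes I)v_j\le\sum_{i,j}|(A_j\otimes I)v_i|^2\le\nu\sum_i|v_i|^2.$$

Expanding $F=A+\Delta$ gives

$$\sum_{i,j}v_i^T(F_jF_i\otimes I)v_j\le\nu\sum_i|v_i|^2+\theta|A|_v^2+(1+1/\theta)|\Delta|_v^2.$$

The same bound holds for the other tensor factor. By (A.2) and the choice of $\alpha$, the right side of (A.4) is at least $(1-2\nu)\sum_i|v_i|^2$. Thus Lemma A.1 applies to $g$ with $c=1-2\nu$.

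*Step 3: a bound on $EQ$.* Let $\omega_t$ be the largest eigenvalue of $EQ$ under $\pi_t$, with unit eigenvector $z$. Apply Lemma A.1 to

$$f=Q^{-1}z=\{(I-X)\otimes(I-X)\}z.$$

Here $\int gf=z$. By (A.3) and $2X\otimes X\succeq-X^2\otimes I-I\otimes X^2$, the left side of the inequality in the lemma is

$$1+z^TE(X\otimes X)z-1/\omega_t\ge1-\nu-1/\omega_t.$$

Next, $\partial_if=-(A_i\otimes G^{-1}+G^{-1}\otimes A_i)z$ and $G^{-1}\preceq2I$. Therefore

$$(\partial_if)^TQ\,\partial_if\le4z^T(A_iGA_i\otimes I+I\otimes A_iGA_i)z.$$

For a unit vector $e$, Jensen's inequality gives $(Ee^TGe)^2\le E(e^TGe)^2\le\omega_t$. Hence $\|EG\|\le\sqrt{\omega_t}$. Summing over $i$, we conclude that

$$1-\frac1{\omega_t}\le\nu+\frac{8\nu\sqrt{\omega_t}}{1-2\nu}.$$

If $\omega_t\le2$, the right side is at most $13\nu<1/2$. Thus $\omega_t$ never equals $2$. By dominated convergence, $\omega_t$ is continuous in $t$. It tends to $1$ as $t\downarrow0$, because the Gaussian factor concentrates at the origin and the remaining factor of $g$ is bounded and continuous. Consequently $\omega_1<2$, and $\omega_1-1\le26\nu$.

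*Step 4: the information.* Since $\int\partial_{ij}\pi_1=0$, we have $J=E\nabla^2V_1$. Evenness gives

$$E\operatorname{tr}(G'BG'B)=E\operatorname{tr}(GBGB)=\operatorname{vec}(B)^T(EQ)\operatorname{vec}(B)\le\omega_1\|B\|_F^2.$$

By (A.1), $h^TJh\le|h|^2+(2\theta+52\alpha\nu)\|B\|_F^2$. Finally,

$$2\theta+52\alpha\nu=(14+104/7+104\sqrt\nu)\sqrt\nu\le50\sqrt\nu.\qquad\square$$

### A.2. Proofs of Theorems 3.1 and 3.2

*Upper bound in Theorem 3.1.* Write $\Gamma=\Gamma(W)$, $\Xi=Z+\Gamma$ and $F=\Xi^+Z$. Then $\Xi F=Z$ and $\Xi(I-F)=\Gamma$. Since $H$, $Z$ and $\Gamma$ all lie between $0$ and $\Xi$,

$$F^THF\preceq Z\Xi^+Z\preceq Z,\qquad (I-F)^TH(I-F)\preceq\Gamma\Xi^+\Gamma\preceq\Gamma.$$

By (2.1), the squared bias plus the variance of $F\widehat\beta$ is at most

$$\operatorname{tr}(W\Sigma^2)+2\|\Sigma\|^2\operatorname{tr}Z/n\le2\|\Sigma\|^2\rho_n(H).$$

*A general lower bound.* Let $T\ne0$ satisfy $0\preceq T\preceq I_k$ and $\Lambda(T)\preceq\gamma I_p$. Fix $0<\nu\le1/36$ and $0<\delta<1/2$. Rotate the basis so that $T=\operatorname{diag}(t_1,\dots,t_r,0,\dots,0)$ with all $t_i>0$.

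Apply Lemma A.2 to $A_i=(\nu t_i/\gamma)^{1/2}B_i$, draw $x$ from the resulting density, and set

$$\Sigma=(1-\delta)I_p+\delta X(x).$$

This matrix belongs to $\mathcal S$ and has eigenvalues in $(1-2\delta,1)$. The Fisher information of the sample in direction $h$ is

$$\frac{n\delta^2}{2}\operatorname{tr}[\{\Sigma^{-1}X(h)\}^2]\le\frac{n\delta^2}{2(1-2\delta)^2}\|X(h)\|_F^2.$$

Let $s$ be the gradient in $x$ of the joint log-density of $x$ and the sample. The prior and likelihood scores are uncorrelated, and $\|X(h)\|_F^2\le(\nu/\gamma)|h|^2$. Hence

$$Ess^T\preceq c_0I_r,\qquad c_0=1+\frac\nu\gamma\Big\{50\sqrt\nu+\frac{n\delta^2}{2(1-2\delta)^2}\Big\}.$$

Up to a known vector, $H^{1/2}\beta$ equals $Kx$ for a matrix $K$ with $\|K\|_F^2=\delta^2(\nu/\gamma)\operatorname{tr}(HT)$. We now use the van Trees argument (Gill and Levit, 1995). For any estimator $\psi$ of $Kx$ with finite Bayes risk, integration by parts in $x$ gives $E\{(\psi-Kx)^TKs\}=\|K\|_F^2$. By the Cauchy–Schwarz inequality, $E|\psi-Kx|^2\ge\|K\|_F^2/c_0$. Thus every estimator has Bayes risk at least

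$$\operatorname{tr}(HT)\Big\{\frac{\gamma/\nu+50\sqrt\nu}{\delta^2}+\frac{n}{2(1-2\delta)^2}\Big\}^{-1}.\tag{A.5}$$

*Lower bound in Theorem 3.1.* The case $H=0$ is trivial. Otherwise, let $T$ solve (2.2), and take $\gamma=n$, $\nu=1/36$ and $\delta=1/3$. The expression in braces in (A.5) equals $328.5n+75\le404n$. $\square$

*Proof of Theorem 3.2.* The matrix $T=I_k/\max(1,\lambda)$ is feasible in (2.2). Theorem 3.1 therefore gives $e_n\ge1/\{808\max(1,\lambda)\}$.

Put $\delta=\lambda^{1/9}$. The other lower bound is trivial unless $\delta\le1/4$. In that case, use (A.5) with $T=I_k$, $\gamma=\ell$ and $\nu=\delta^6$. Since $n\ge1$,

$$e_n\ge\{102\delta+(1-2\delta)^{-2}\}^{-1}\ge(1-2\delta)^2-102\delta\ge1-106\delta.$$

For the upper bound, let $u$ be a leading unit eigenvector of $\sum_iB_i^2$, and take $H=\Gamma(uu^T)$. Then $\operatorname{tr}H=\ell$, and $\beta^TH\beta=|\Sigma_\beta u|^2\le1$ on $\Theta$. The estimator $a\widehat\beta$ has risk at most $(1-a)^2+2a^2\lambda$. At $a=1/(1+2\lambda)$, this equals $2\lambda/(1+2\lambda)$. Divide by $2\operatorname{tr}H/n=2\lambda$. $\square$

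### A.3. Proof of Corollary 3.1

Let $(W,Z)$ solve (2.3) with $H=I_k$. Let $\mathcal S'$ be spanned by the eigenvectors of $Z$ with eigenvalues at most $1/2$. Its codimension is at most $2\operatorname{tr}Z$. For $B\in\mathcal S'$, feasibility gives

$$\|B\|_F^2\le2\operatorname{tr}(WB^2)\le2\|B\|^2\operatorname{tr}W.$$

Hence $\tau_n\le2\rho_n(I_k)$.

Conversely, let $T$ solve (2.2), and let $\mathcal S'$ have codimension $j$. Let $\Pi$ be the orthogonal projection onto $\{z:T^{1/2}z\in\mathcal S'\}$, a space of codimension at most $j$. The matrix $T'=T^{1/2}\Pi T^{1/2}\preceq T$ is feasible in (2.2), has range in $\mathcal S'$, and satisfies $\operatorname{tr}T'\ge\operatorname{tr}T-j$.

If $T'\ne0$, build the prior from $T'$ as in the proof of Theorem 3.1. Under this prior, the constant estimator $2I_p/3$ has loss $\|X\|_F^2/9\le\operatorname{sr}(\mathcal S')/9$. By (A.5), $\operatorname{tr}T'/n\le(404/9)\operatorname{sr}(\mathcal S')$, which is also true if $T'=0$. Thus $\rho_n(I_k)\le j/n+45\operatorname{sr}(\mathcal S')$. $\square$

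### A.4. Proof of Theorem 4.1

Stack the observations, and replace $\Sigma$ and $B_i$ by $I_n\otimes\Sigma$ and $I_n\otimes B_i/\sqrt n$. This divides the leverage by $n$ and multiplies the loss and the criterion by $n$. We may therefore assume that $n=1$. By scale equivariance, we may also assume that $\|\Sigma\|=1$.

Write $\epsilon=\widehat\beta-\mu$ and $\Omega=\Omega(\Sigma)$. For a symmetric $k\times k$ matrix $D$, put

$$a(D)=\mu^TD\epsilon,\qquad b(D)=\epsilon^TD\epsilon-\operatorname{tr}(D\Omega),$$

$$q_0(D)^2=\operatorname{tr}(D\Omega D),\qquad q(D)^2=|D\mu|^2+q_0(D)^2.$$

By (2.1), $Ea(D)^2\le2q(D)^2$ and $\|D\|_F\le\kappa q_0(D)/\sqrt2$.

*Step 1: two leverage bounds.* Rotate the basis so that $D=\operatorname{diag}(d_i)$, and let $\Phi(U)=\sum_id_iB_iUB_i$. For symmetric $\Delta$, we have $\sum_i\|B_i\Delta\|_F^2\le\ell\|\Delta\|_F^2$. Moreover, $|\operatorname{tr}(B_i\Sigma B_i\Delta)|\le\|B_i\Delta\|_F$ and $|\operatorname{tr}(B_i\Delta B_i\Delta)|\le\|B_i\Delta\|_F^2$. It follows that

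$$\|\Phi(\Sigma)\|_F\le\sqrt\ell\,\|D\|_F,\qquad|\operatorname{tr}\{\Phi(\Delta)\Delta\}|\le\ell\|D\|\|\Delta\|_F^2.\tag{A.6}$$

*Step 2: the random terms.* As a function of $Y$, $b(D)$ has an odd, hence centred, gradient. Its Hessian is

$$4\sum_id_i\epsilon_iB_i+8\Phi(YY^T-\Sigma)+8\Phi(\Sigma).$$

We have $E\|\sum_id_i\epsilon_iB_i\|_F^2\le2\|D\|_F^2$. Each entry of $\Phi(YY^T-\Sigma)$ is a centred quadratic form, and summing their variances gives

$$E\|\Phi(YY^T-\Sigma)\|_F^2\le2\Big\|\sum_id_iB_i\otimes B_i\Big\|_F^2=2\|D\|_F^2.$$

Two applications of the Gaussian Poincaré inequality bound $Eb(D)^2$ by the expected squared Frobenius norm of the Hessian. With (A.6) and $\ell\le1/40$, this yields

$$Eb(D)^2\le(288+64\ell)\|D\|_F^2\le145\kappa^2q_0(D)^2.$$

Let $\mathcal D$ be the span of the matrices $P_mP_l+P_lP_m$. It contains every $P_m$ and has dimension at most $M^2$. Let $a_*$ and $b_*$ be the suprema of $|a|/q$ and $|b|/q_0$ over $\mathcal D\setminus\{0\}$. Expansion in orthonormal bases for the Euclidean norms $q$ and $q_0$ gives

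$$Ea_*^2\le2M^2,\qquad Eb_*^2\le145\kappa^2M^2.$$

Set $\eta=(4a_*+3b_*)^2$. Then $E\eta\le32Ea_*^2+18Eb_*^2\le2700\kappa^2M^2$.

*Step 3: the oracle inequality.* Let $\widetilde w$ minimize $C(\cdot\,;\widetilde\Sigma)$ over $\mathcal W$, for an arbitrary pilot $\widetilde\Sigma=\Sigma+\Delta$. Fix $w\in\mathcal W$ and put $D=P_{\widetilde w}-P_w$, so that $\|D\|\le1$. The criterion is quadratic and $\mathcal W$ is convex, so $C(\widetilde w;\widetilde\Sigma)\le C(w;\widetilde\Sigma)-|D\widehat\beta|^2$. Equivalently,

$$L(\widetilde w)\le L(w)-|D\widehat\beta|^2+2a(D)+2b(D)-2\operatorname{tr}[D\{\Omega(\widetilde\Sigma)-\Omega\}].$$

Here $|D\widehat\beta|^2=q(D)^2+2a(D^2)+b(D^2)$, with $D^2\in\mathcal D$ and $q(D^2)\le q(D)$. The last trace equals $4\operatorname{tr}\{\Phi(\Sigma)\Delta\}+2\operatorname{tr}\{\Phi(\Delta)\Delta\}$. By (A.6),

$$\begin{aligned}L(\widetilde w)-L(w)&\le-q(D)^2+\big(\sqrt\eta+4\kappa\sqrt{2\ell}\,\|\Delta\|_F\big)q(D)+4\ell\|\Delta\|_F^2\\&\le\eta/2+20\kappa^2\ell\|\Delta\|_F^2.\end{aligned}\tag{A.7}$$

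This holds for all pilots and all $w\in\mathcal W$ simultaneously. At a solution of (2.5), $\|\Delta\|_F^2=L(\widehat w)$. Since $20\kappa^2\ell\le1/2$, rearranging proves (4.1). Iterating (A.7) proves the claim about repeated minimization.

*Step 4: the ratio.* We have $L(w)-R(w)=2a(P_w^2-P_w)+b(P_w^2)$. Because $0\preceq P_w\preceq I$, both $q(P_w^2-P_w)^2$ and $q_0(P_w^2)^2$ are at most $R(w)$. Thus, uniformly in $w$,

$$L(w)\ge R(w)-\sqrt{\eta R(w)}\ge(\xi-\eta)/2.$$

Condition (C.3) gives $\eta/\xi\to0$ in probability. The conclusion follows from (4.1) and Condition (C.2). $\square$

### A.5. Proof of Theorem 4.2

We construct two priors under which the data have the same distribution but different weights are needed. Put $\varepsilon=1/10$, and first consider a single block $Y\in\mathbf R^d$.

*Step 1: the priors.* Let $O=U\operatorname{diag}(I_{d/2},-I_{d/2})U^T$, where $U$ is a uniformly distributed orthogonal matrix. For every unit vector $e$, the variable $e^TOe$ has density proportional to $(1-s^2)^{d/4-1}$ on $(-1,1)$. Let $s$ have this distribution, so that $Es^2=2/(d+2)$. The priors are

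$$\text{prior 1: }\ \Sigma=(1+\varepsilon s)I_d,\qquad\text{prior 2: }\ \Sigma=I_d+\varepsilon O.$$

For each $t\in\mathbf R^d$, the variable $t^T\Sigma t$ has the same law under both. Hence $Y$, whose characteristic function is $E\exp(-t^T\Sigma t/2)$, has the same marginal law.

Write $\|h\|_2^2=E\|h(Y)\|_F^2$ under this law, and let $h_j=E_j(\Sigma-I\mid Y)$. Direct calculation gives $E|Y|^2=d$ and $\operatorname{var}|Y|^2=2d(1+\varepsilon^2)$. If a posterior density of $s$ is proportional to $(1-s^2)^{d/4-1}e^{\phi(s)}$, integration by parts gives

$$E(s\mid Y)=\frac2dE\{(1-s^2)\phi'(s)\mid Y\}.\tag{A.8}$$

*Step 2: the first posterior mean.* Under prior 1, $\chi=|Y|^2/(1+\varepsilon s)$ is $\chi_d^2$ and independent of $s$, and $\phi'(s)=\varepsilon(\chi-d)/\{2(1+\varepsilon s)\}$. Put $h_0=\varepsilon^2(|Y|^2/d-1)I_d$. By (A.8),

$$h_0-h_1=\frac{\varepsilon^2}{d}E\Big\{\frac{s(\varepsilon+s)}{1+\varepsilon s}(\chi-d)+\varepsilon s\chi\ \Big|\ Y\Big\}I_d.$$

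Since $|\varepsilon+s|\le1+\varepsilon s$ and $d\ge400$,

$$\|h_0-h_1\|_2\le\varepsilon^2\big(2/\sqrt{d+2}+\sqrt2\,\varepsilon\big)\le0.25\varepsilon^2.$$

Also, $\|h_0\|_2^2=2(1+\varepsilon^2)\varepsilon^4$. Therefore $\|h_1\|_2\ge1.17\varepsilon^2$.

*Step 3: the second posterior mean.* Under prior 2, $\det\Sigma$ is constant and $\Sigma^{-1}=(I-\varepsilon O)/(1-\varepsilon^2)$. Put $e=Y/|Y|$. The likelihood depends on $O$ only through $s=e^TOe$, with $\phi'(s)=\varepsilon|Y|^2/\{2(1-\varepsilon^2)\}$.

The matrix $h_2$ is traceless and invariant under orthogonal maps that fix $e$. Hence $\|h_2\|_F^2=d(e^Th_2e)^2/(d-1)$. By (A.8), $|e^Th_2e|\le\varepsilon^2|Y|^2/\{d(1-\varepsilon^2)\}$. It follows that

$$\|h_2\|_2^2\le\frac{(d+2+2\varepsilon^2)\varepsilon^4}{(d-1)(1-\varepsilon^2)^2}\le1.03\varepsilon^4.$$

The functions $h_1$ and $h_2$ are orthogonal, because one is scalar and the other is traceless.

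*Step 4: no estimator suits both priors.* Now take $N$ independent blocks, and let $h_0,h_1,h_2$ denote the corresponding block-diagonal functions. Measure $\|\cdot\|_2$ in units of $\varepsilon^2\sqrt N$, and risks in units of $\varepsilon^4N$. The Bayes risk of $\widetilde\Sigma=I+h$ under prior $j$ is $r_j(h)=r_j(h_j)+\|h-h_j\|_2^2$.

Suppose that both $r_1(h)\le r_1(h_0)+0.1$ and $r_2(h)\le r_2(0)+0.1$. With $v=\|h_2\|_2^2\le1.03$, orthogonality and the triangle inequality give

$$\sqrt{1.17^2+v}\le\|h_1-h_2\|_2\le\sqrt{0.25^2+0.1}+\sqrt{v+0.1}.$$

The difference $\sqrt{1.17^2+v}-\sqrt{v+0.1}$ decreases in $v$ and exceeds $0.48$ at $v=1.03$. However, $\sqrt{0.25^2+0.1}<0.41$, a contradiction. So, in the original units, $\widetilde\Sigma$ is worse than $I+h_0$ under prior 1, or worse than $I$ under prior 2, by more than $0.1\varepsilon^4N=10^{-5}\ell p$.

*Step 5: comparison with the weighted averages.* Let $\widehat\Sigma_1$ and $\widehat\Sigma_2$ be the two candidate fits. The comparators $I+h_0$ and $I$ equal $(1-u)I+u\widehat\Sigma_2$, with $u=\varepsilon^2$ and $u=0$, respectively. Each has Bayes risk at most $p/100$ under its own prior. Indeed, the second has loss exactly $\varepsilon^2p$, and the first has Bayes risk at most $\{4\varepsilon^4(1+\varepsilon^2)+4\varepsilon^2\}N$.

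For $w=(1-u,u)$, the average $\widehat\Sigma(w)$ differs from the comparator by a multiple of $I_p$. Its error along $I_p/\sqrt p$ is $(|Y|^2-\operatorname{tr}\Sigma)/\sqrt p$, which has second moment at most $2\|\Sigma\|^2<3$. Hence $\xi$ is at most the risk of the comparator plus $3$.

For one of the two priors, the prior mean of $E\|\widetilde\Sigma-\Sigma\|_F^2-(1+\ell/2000)\xi$ therefore exceeds

$$10^{-5}\ell p-3-\frac{\ell}{2000}\Big(\frac p{100}+3\Big)>\frac{\ell p}{200000}-4.$$

Some $\Sigma$ in the support of that prior satisfies the stated inequality. $\square$
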